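# Gradient Descent with Warm-up Monotonically Decreases the Sharpness of Gradient Flow Solutions in Nonlinear Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the Edge of Stability (EoS), the loss of Gradient Descent (GD) oscillates. Kreisler et al. (2023) observed that the sharpness of the gradient flow solution (GFS) nevertheless decreases, and proved this for scalar linear networks. We prove it for nonlinear networks on arbitrary data, trained with linear warm-up to an arbitrarily large step size $\eta$. For wide softplus networks, the GFS sharpness strictly decreases at every step after a bounded transient, and GD converges to a global minimum whose sharpness is just below $2/\eta$. At any depth, this holds for all sufficiently slow warm-ups that start after a small output layer has been fitted. With one hidden layer, it holds from standard Gaussian initialization, and a warm-up polylogarithmic in the width suffices. Both results rest on an analysis that applies to general smooth least-squares models.

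## 1 Introduction

The standard convergence theory for wide networks with the squared loss requires a step size below $2/\lambda$, where $\lambda$ is the sharpness (the top Hessian eigenvalue) at initialization (Du et al., 2019; Lee et al., 2019). In practice the step size is often warmed up far beyond this value. The sharpness then falls so as to stay near $2/\eta$ (Gilmer et al., 2021; Kalra and Barkeshli, 2024), and training proceeds at the *edge of stability* (Cohen et al., 2021), where the loss repeatedly goes up.

Kreisler et al. (2023) proposed a progress measure for this regime. Let $\Phi(w)$ be the limit of gradient flow (GF), $\dot w=-\nabla\mathcal L(w)$, started at $w$.

**Definition 1.1 (GFS sharpness; Kreisler et al., 2023).** $\phi(w)=\lambda_{\max}\big(\nabla^2\mathcal L(\Phi(w))\big)$.

For the scalar network $\frac12(w_1\cdots w_D-1)^2$, they proved that GD decreases $\phi$ on an invariant set. They also proved convergence near the edge, provided the loss is small when $\phi$ crosses $2/\eta$. Their experiments suggest that real networks behave in the same way. They left open both the extension beyond scalar networks and the analysis of warm-up. This leads to our question:

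> *Does GD decrease the GFS sharpness of a nonlinear network, and does this carry it to a global minimum at the edge of stability?*

We answer both parts affirmatively for GD with linear warm-up,
$$w_{t+1}=w_t-\eta_t\nabla\mathcal L(w_t),\qquad \eta_t=\eta_0+(\eta-\eta_0)\min\{t/T,1\}.\tag{1}$$
The schedule starts at the stability threshold, as Kalra and Barkeshli (2024) recommend.

**Why is this more than a local statement?** The ratio $\eta/\eta_0$ is arbitrary and does not shrink with the width. The top eigenvalue of the tangent kernel must fall by that ratio. The network therefore leaves the kernel regime, and we must show that it remains trainable all along the way.

Our **main contributions** are:

1. For smooth least-squares models, we prove that GD with warm-up follows any nondegenerate arc of the gradient flow of the sharpness on the manifold of minima. After a bounded transient, it decreases $\phi$ at every step. It converges to a minimum with sharpness just below $2/\eta$ (Theorem 3.2).
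2. For wide softplus networks of any depth, on any distinct inputs with any labels, we prove that such an arc reaches any prescribed sharpness. Hence every step size is attainable (Theorem 3.3).
3. For one hidden layer and standard initialization, we obtain width-independent constants. We also prove that the loss oscillates many times while $\phi$ decreases (Theorem 3.4).

## 2 Related Work

**Analysis under general assumptions.** Arora et al. (2022) and Lyu et al. (2022) derive the sharpness-reducing flow as a limit of normalized GD and of GD with weight decay. Damian et al. (2023) describe the self-stabilizing oscillation around $2/\eta$. Cohen et al. (2025) and Berthier (2026) derive its time average by formal arguments. MacDonald et al. (2025) and MacDonald and Vidal (2026) prove convergence rates near the flattest minima. Gan (2026) studies a neighborhood of a minimum at the threshold, assuming a supercritical bifurcation. We need no sign condition on the bifurcation, and we verify our geometric hypotheses for nonlinear networks along the whole trajectory.

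**Analysis of specific objectives.** Convergence above the threshold is known for low-dimensional or linear models (Zhu et al., 2023; Song and Yun, 2023; Liang and Montúfar, 2025). The catapult mechanism (Lewkowycz et al., 2020) has been analyzed for two-layer linear networks, for quadratic models on one-dimensional data (Zhu et al., 2024), and for two-layer homogeneous networks in a restricted range of step sizes (Meltzer et al., 2023). Cai et al. (2024) allow large steps with the logistic loss, whose curvature vanishes with the loss. To our knowledge, no published result reaches arbitrary step sizes for deep nonlinear networks with the squared loss.

**Techniques we borrow.** The drift in Lemma 3.6 is a one-step version of the one found by Arora et al. (2022) and Lyu et al. (2022). The energy in Appendix A.2 adapts the conserved quantities of Lyu et al. (2022) and Damian et al. (2023). The accompanying change of variables is the standard one for a flip bifurcation (Kuznetsov, 1998). Appendix B is in the spirit of the thermodynamic approach to global convergence of Tsipory et al. (2026). Appendix C uses mean-field coupling and support arguments (Mei et al., 2018; Chizat and Bach, 2018).

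## 3 Analysis of Nonlinear Networks

### 3.1 Preliminaries

**Notation.** Let $\mathcal L=\frac12|F|^2$, where $F$ maps a finite-dimensional Euclidean space to $\mathbb R^n$. Write $J=DF$, and let $K=JJ^*$ be the tangent kernel. Let $\lambda$ be its top eigenvalue and $u$ a corresponding unit eigenvector. At a zero of $F$, the sharpness equals $\lambda$. When $K\succ0$ and $\lambda$ is simple, put
$$q=\tfrac12\nabla\lambda,\qquad P=I-J^*K^{-1}J,\qquad p=Pq=q-J^*\mu,\qquad \mu=K^{-1}Jq .$$
Along (1) we write $r_t=F(w_t)$, $\bar w_t=\Phi(w_t)$ and $\phi_t=\phi(w_t)$.

**Definition 3.1 (Sharpness arc).** A sharpness arc is a solution $\vartheta$ of $\dot\vartheta=-p(\vartheta)$ on an interval $[0,\tau_*]$, along which $F=0$, $K\succ0$, $\lambda$ is simple and $p\ne0$.

This equation preserves $F$ and gives $\dot\lambda=-2|p|^2$.

**Networks.** Fix distinct inputs $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$ and labels $y\in\mathbb R^n$. With $\sigma(z)=\log(1+e^z)$, the network with $L$ hidden layers of width $m$ is
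$$z^1=W_1x+b_1,\quad h^\ell=\sigma(z^\ell),\quad z^{\ell+1}=\frac{W_{\ell+1}h^\ell}{\sqrt m}+b_{\ell+1},\quad f(x)=\frac{a^\top h^L}{\sqrt m}.$$
Its loss is $\frac12\sum_i(f(x_i)-y_i)^2$. We call $a$ the *head* and collect the other parameters in $\omega$. The feature Gram matrix is $G_{ik}=h^L(x_i)^\top h^L(x_k)/m$. For each initialization below, $\bar\lambda$ denotes the limit in probability of the initial $\lambda$ as $m\to\infty$.

### 3.2 Main Results

**Theorem 3.2 (Smooth models).** Let $F$ be $C^3$, let $\vartheta$ be a sharpness arc with $\lambda(\vartheta(\tau_*))<2/\eta<\lambda(\vartheta(0))$, and let $A\ge1$. There are $C,c,t_0,\delta_0>0$ with the following property. Suppose that $0<|r_0|\le A\,|u(\vartheta(0))^\top r_0|$ and
$$\delta:=|w_0-\vartheta(0)|+|\eta_0\lambda(\vartheta(0))-2|+\sqrt{\big|\log|r_0|\big|/T}\ \le\ \delta_0 .$$
Then the iterates (1) stay within $C\delta$ of the arc, and:

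1. $\phi_{t+1}\le\phi_t-c\,\mathcal L(w_t)<\phi_t$ for all $t\ge t_0$.
2. For all $t\ge0$, both $\phi_t$ and the sharpness at $w_t$ are within $C\delta$ of $2/\eta_t$.
3. The iterates converge, at an eventually linear rate, to a point with zero loss and sharpness in $[2/\eta-C\delta,\ 2/\eta)$.

The next theorem supplies the arc. All hidden layers have the same width, and all are trained during and after the warm-up.

**Theorem 3.3 (Any depth).** Fix the data, $L\ge1$ and any $\eta>2/\bar\lambda$. Draw independent parameters, $N(0,1)$ in $\omega$ and $N(0,m^{-2/3})$ in $a$. Let $\vartheta_0$ be obtained by projecting $a$ orthogonally onto the heads that interpolate the data. With probability tending to one as $m\to\infty$, the following hold.

1. There is a sharpness arc from $\vartheta_0$ to a minimum of sharpness below $1/\eta$.
2. Train the head alone for $\lceil\log^2T\rceil$ steps, with a fixed step size strictly between $2/(\lambda_{\max}(G)+\lambda_{\min}(G))$ and $2/\lambda_{\max}(G)$. From the resulting point $w_0$, run (1) with $\eta_0=2/\lambda(w_0)$. For all sufficiently large $T$, conclusions 1–3 of Theorem 3.2 hold with $\delta=\log T/\sqrt T$. The constants depend on the network but not on $T$.

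With one hidden layer no preliminary fitting is needed, and the bounds are uniform in the width.

**Theorem 3.4 (One hidden layer, standard initialization).** Let $L=1$ and draw all parameters independently from $N(0,1)$. Fix the data, any $\eta>2/\bar\lambda$ and $\xi>0$. There are $C,c,t_0,m_0>0$ such that for $m\ge m_0$ the following holds with probability at least $1-\xi$. Run (1) with $\eta_0=2/\lambda(w_0)$ and any $T\ge\log^5m$, and put $\delta=m^{-1/2}+\sqrt{(\log m)/T}$. Then:

1. $\phi_{t+1}\le\phi_t-c\,\mathcal L(w_t)/m<\phi_t$ for all $t\ge t_0$. Each earlier step changes $\phi$ by at most $C/m$.
2. For all $t\geq0$, $|\phi_t-2/\eta_t|\le C\delta$, and the sharpness at $w_t$ is within $C\delta\sqrt{\log m}$ of $2/\eta_t$.
3. The iterates converge, at an eventually linear rate, to a point with zero loss and sharpness in $[2/\eta-C\delta,\ 2/\eta)$.
4. If $T\le\sqrt m$, every block of $C\sqrt{T\log m}$ consecutive warm-up steps contains an iterate with loss at most $Cm/T$ and an iterate with loss at least $cm(\log m)/T$.

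By item 4, the loss rises and falls by a factor of order $\log m$ at least $\Omega(\sqrt{T/\log m})$ times.

### 3.3 Toward the Proof of Theorem 3.2

We state two lemmas in a form that also serves Theorem 3.4. Fix norms $\|\cdot\|_1\ge\|\cdot\|_2\ge\dots\ge|\cdot|$ on the parameter space. For Theorem 3.2 they are all Euclidean. For Theorem 3.4 they discount neurons with large initial weights.

**Definition 3.5 (Regular point).** Let $B\ge1$. A point $w$ is $B$-regular if both of the following hold.

1. At $w$, the quantities $\lambda_{\min}(K)$, $|p|$ and (if $n>1$) the gap below the top eigenvalue of $K$ are at least $1/B$.
2. Whenever $\|w'-w\|_1\le1$, $l\in\{0,1,2\}$ and $1\le k_1,\dots,k_l\le4$,
$$\big\|D^l\nabla F_i(w')[v_1,\dots,v_l]\big\|_{1+k_1+\dots+k_l}\le B\prod_j\|v_j\|_{k_j}\quad\text{for all }i.$$

The constants in both lemmas depend only on $B$ and $n$. The proofs are in Appendix A.

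**Lemma 3.6 (One step).** Let $\bar w$ be $B$-regular, and let $r=F(w)$ satisfy $\|w-\bar w\|_1+|r|\le c$. Then GF from $w$ converges to a zero of $F$, and stays within $C|r|$ of $w$ in $\|\cdot\|_1$.

Suppose also that $\Phi(w)=\bar w$, and let $w^+=w-\eta\nabla\mathcal L(w)$ with $0<\eta\le B$. Evaluate $K,\lambda,u,p$ and $\chi:=\langle q,J^*u\rangle$ at $\bar w$. Write $r=\alpha u+r^\perp$ with $r^\perp\perp u$, and put $e=|r||r^\perp|+|r|^3$. Then $\|\Phi(w^+)-\bar w\|_k\le C|r|^k$ for $k=1,2$, and
$$\big\|\Phi(w^+)-\bar w+\tfrac12\eta^2\alpha^2p\big\|_3\le Ce,\tag{2}$$
$$\phi(w^+)-\phi(w)=-\eta^2\alpha^2|p|^2+O(e),\tag{3}$$
$$F(w^+)=(I-\eta K)r+O(|r|^2),\tag{4}$$
$$u^\top F(w^+)=(1-\eta\lambda)\alpha+\big(\tfrac12\eta^2-2\eta/\lambda\big)\chi\alpha^2+O(e).\tag{5}$$

By (3), a step decreases $\phi$ whenever the residual is small and aligned with $u$. The next lemma shows that warm-up maintains both properties.

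**Lemma 3.7 (Whole trajectory).** Let $w_0$ be $B$-regular, $\eta_0<\eta\le B$, and $0<|r_0|\le B|u(w_0)^\top r_0|$. Suppose that
$$|r_0|+|\eta_0\lambda(w_0)-2|+\sqrt{\big|\log|r_0|\big|/T}\le\delta\le\delta_0 .$$
Let $t_*\le\infty$ be the first $t$ for which $\bar w_t$ is not $B$-regular. For all $t<t_*$:

- (a) $|\eta_t\phi_t-2|+|r_t|\le C\delta$ and $\|w_t-\bar w_t\|_1\le C|r_t|$.
- (b) $\phi_{t+1}\le\phi_t-c|r_t|^2<\phi_t$ if $t\ge t_0$, and $|\phi_{t+1}-\phi_t|\le C|r_0|^2$ otherwise.
- (c) $\bar w_{t+1}=\bar w_t-h_tp(\bar w_t)+\zeta_t$, where $0<h_t\le C\delta^2$ and $\sum_{t<t_*}\|\zeta_t\|_3\le C\delta$.

If $t_*=\infty$, then $w_t$ converges, at an eventually linear rate, to a zero of $F$ with sharpness strictly below $2/\eta$.

### 3.4 Proof of Theorem 3.2

Take all norms Euclidean. By compactness, for some $B\ge\max\{2A,\eta\}$ there is a neighborhood of the arc in which every point is $B$-regular and $p$ is Lipschitz. Lemma 3.7 applies with $\delta$ replaced by a constant multiple.

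Put $\tau_t=\sum_{k<t}h_k$. By (c) and the discrete Grönwall inequality, $|\bar w_t-\vartheta(\tau_t)|\le C\delta$ whenever $t\le t_*$ and $\tau_t\le\tau_*$. For small $\delta$, such a point $\bar w_t$ is regular, so $t<t_*$. Then (a) gives $\lambda(\vartheta(\tau_t))\ge2/\eta-C\delta$.

Since $\lambda(\vartheta(\tau_*))<2/\eta$, this keeps $\tau_t$ a fixed distance below $\tau_*$, and hence $\tau_{t+1}\le\tau_*$. By induction $t_*=\infty$. The conclusions now follow from Lemma 3.7, because $\nabla^2\mathcal L$ is Lipschitz near the arc. ∎

### 3.5 Proof Outline for Theorems 3.3 and 3.4

A sharpness arc could end in three ways.

*The top two eigenvalues could meet.* In our settings $K$ has positive entries, so the Perron–Frobenius theorem excludes this.

*The flow could stall.* The inequality
$$\sigma'=1-e^{-\sigma}\ge\sigma/(1+\sigma)\tag{6}$$
yields $|q|\ge c\lambda$. Moreover $q$ is almost tangent to the manifold of minima, because the head is either small or symmetrically distributed.

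*The kernel could become singular.* This is the main difficulty, since the features move by order one. For deep networks, we show that the flow multiplies the probability of any event by at most $e^{Cm}$. Sufficiently ill-conditioned features have probability below $e^{-\Gamma m}$ for any chosen $\Gamma$, so the flow avoids them (Appendix B). For one hidden layer, the neurons follow a mean-field flow whose support always has interior, and this keeps the features independent (Appendix C).

## 4 Discussion

The GFS sharpness remains a strict Lyapunov function well beyond scalar networks. Its monotonicity also drives the convergence proof. It bounds the sum of all losses, and that sum controls how much the EoS oscillations can grow.

Several questions remain open. Our networks have one output and a positive activation. For tanh or several outputs, leading eigenvalues may coincide, and (3) no longer applies. Theorem 3.3 uses a small, pre-fitted head and gives no explicit bound on the warm-up length. Finally, warm-up keeps the oscillations small. We do not treat a constant step size far above the threshold, with or without progressive sharpening. There the scalar result of Kreisler et al. (2023) covers regimes that ours does not.

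## Appendix A. Proof of Lemmas 3.6 and 3.7

### A.1 Proof of Lemma 3.6

Regularity gives $K(w')=K(\bar w)+O(\|w'-\bar w\|_1)$, so $K\succeq I/(2B)$ on a $\|\cdot\|_1$-ball of fixed radius. Inside this ball, the GF residual is at most $|r|e^{-\tau/(2B)}$ and the $\|\cdot\|_1$-speed is $O(|F|)$. This proves the first claim. After decreasing $c$, it applies to $w^+$ too.

Below, $J,K,P$ without an argument are evaluated at $\bar w$. Let $\mathcal C$ be the curve formed by the GF path from $w$, the segment $[w,w^+]$, and the GF path from $w^+$. Its velocity has the form $-J(w')^*v$ with $w'\in\mathcal C$, and $\int|v|=O(|r|)$. So every $w'\in\mathcal C$ satisfies
$$\|w'-\bar w\|_1=O(|r|),\qquad \|\nabla F_i(w')-\nabla F_i(\bar w)\|_2=O(|r|).$$
The projection $P$ is bounded in each norm and $PJ^*=0$. Integrating the velocity therefore gives $\|P(w'-\bar w)\|_2=O(|r|^2)$. Taylor's theorem gives $J(w'-\bar w)=F(w')+O(|r|^2)$. Together,
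$$\|w'-\bar w-J^*K^{-1}F(w')\|_2=O(|r|^2).\tag{7}$$
In particular, $\|\Phi(w^+)-\bar w\|_2=O(|r|^2)$.

Next,
$$F(w^+)=r-\eta K(w)r+\tfrac12\eta^2D^2F(\bar w)[J^*r,J^*r]+O(|r|^3),$$
and $K(w)=K+DK[J^*K^{-1}r]+O(|r|^2)$ by (7). This gives (4). Since $u^\top DK[v]u=2\langle q,v\rangle$ and $u^\top D^2F[J^*u,J^*u]=\chi$, it also gives (5).

Define $Q(v,v')=\sum_{i,k}v_iv'_k\nabla^2F_i\nabla F_k$ at $\bar w$, so that $Q(u,u)=q$. By (7), for $w'\in\mathcal C$,
$$\|PJ(w')^*v-PQ(v,K^{-1}F(w'))\|_3=O(|v||r|^2).$$
By Duhamel's formula, the residual along GF from $w$ is $e^{-\tau K}r+O(|r|^2e^{-\tau/(2B)})$. The same holds from $w^+$, with $(I-\eta K)r$ as the initial vector. Put
$$\mathcal I(v)=\int_0^\infty Q(e^{-\tau K}v,\,K^{-1}e^{-\tau K}v)\,d\tau .$$
Summing over the three pieces of $\mathcal C$ gives, up to $O(|r|^3)$ in $\|\cdot\|_3$,
$$P(\Phi(w^+)-\bar w)=P\big[\mathcal I(r)-\eta Q(r,K^{-1}r)-\mathcal I((I-\eta K)r)\big].$$
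The bracket is quadratic in $r$, so replacing $r$ by $\alpha u$ costs $O(|r||r^\perp|)$. At $\alpha u$ it equals
$$\alpha^2q\left(\frac{1-(1-\eta\lambda)^2}{2\lambda^2}-\frac\eta\lambda\right)=-\tfrac12\eta^2\alpha^2q .$$
Both endpoints are zeros of $F$, so $J(\Phi(w^+)-\bar w)=O(|r|^4)$. This proves (2). Finally, the spectral gap gives $\phi(w^+)-\phi(w)=2\langle q,\Phi(w^+)-\bar w\rangle+O(|r|^4)$, which proves (3). ∎

### A.2 Proof of Lemma 3.7

Let $\alpha_t,r_t^\perp,p_t,\chi_t$ be the quantities of Lemma 3.6 at step $t$, and put $s_t=\eta_t\phi_t-2$. From $\bar w_t$ to $\bar w_{t+1}$, the quantities $J$ and $Q$ change by $O(|r_t|^2)$. So do $u$, $\lambda$, $|p|$ and $\chi$, when the sign of $u$ is chosen consistently.

We prove by induction that, for $t<t_*$,
$$\alpha_t\ne0,\qquad|\alpha_t|+|s_t|\le c_0,\qquad|r_t^\perp|\le3B|\alpha_t|.\tag{8}$$
The implied constants below do not depend on $c_0$. We choose $c_0$ small and then $\delta_0$ small. The first part of Lemma 3.6 gives (8) at $t=0$, and gives $\|w_t-\bar w_t\|_1\le C|r_t|$ at each step. Assume (8) up to time $t$.

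**Step 1: alignment.** For some $c_1>0$, the matrix $I-\eta_tK(\bar w_t)$ has norm at most $1-4c_1$ on $u^\perp$. By (4),
$$|r^\perp_{t+1}|\le(1-4c_1)|r^\perp_t|+C\alpha_t^2,\qquad(1-c_1)|\alpha_t|\le|\alpha_{t+1}|\le2|\alpha_t| .$$
Divide and iterate. With $\rho=1-2c_1$, we obtain
$$|r_k^\perp|/|\alpha_k|\le2B\rho^k+C|\alpha_k|\qquad(k\le t+1).$$
This preserves the first and last conditions in (8). It also shows that the error in Lemma 3.6 is $e=O(\alpha_t^2(|\alpha_t|+\rho^t))$.

**Step 2: monotonicity.** Equation (3) becomes
$$\phi_{t+1}-\phi_t=-\eta_t^2|p_t|^2\alpha_t^2\big(1+O(|\alpha_t|+\rho^t)\big).$$
This gives (b) for a constant $t_0$. Since $\phi$ is bounded, telescoping yields
$$\sum_{k\le t}\alpha_k^2\le C.\tag{9}$$

**Step 3: two scalar recursions.** Put $\beta_t=\alpha_t+\chi_t\alpha_t^2/\phi_t^2$. The coefficient of $\alpha^2$ in (5) is $-2\chi_t/\phi_t^2+O(|s_t|)$. Hence
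$$\beta_{t+1}=-(1+s_t)\beta_t+O\big(\alpha_t^2(|\alpha_t|+|s_t|+\rho^t)\big).$$
Define $g_t=\eta_t^3|p_t|^2\beta_t^2\asymp\alpha_t^2$ and $\varepsilon_t=(\eta-\eta_0)\phi_t/T$. For $t<T$ we have $\varepsilon_{t+1}=\varepsilon_t(1+O(g_t))$, and
$$s_{t+1}-s_t=\varepsilon_t-g_t\big(1+O(|\alpha_t|+\rho^t+\varepsilon_t)\big),\tag{10}$$
$$\log(g_{t+1}/g_t)=2s_t+O\big(s_t^2+g_t+\varepsilon_t+|\alpha_t|\rho^t\big).\tag{11}$$
For $t\ge T$, both recursions hold with $\varepsilon_t$ replaced by $0$.

**Step 4: energy.** For $t\le T$, set
$$E_t=s_t^2+g_t-\varepsilon_t\log(g_t/\varepsilon_t)\ \ge\ s_t^2+\max\{\varepsilon_t,\,g_t/2\}.$$
Dropping subscripts, the three terms change in one step by $2s(\varepsilon-g)$, $2sg$ and $-2s\varepsilon$, respectively. Each of these holds up to an error
$$O\big((g+\varepsilon)(E+(|s|+|\alpha|)\rho^t)\big).$$
For the third term, we used $\varepsilon|\log(g/\varepsilon)|\le3E$ to absorb the change in $\varepsilon$. The leading terms cancel, and $g+\varepsilon\le3E$. Therefore
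$$|E_{t+1}-E_t|\le CE_t\,(g_t+\varepsilon_t+c_0\rho^t)\qquad(t<T).$$
The factor multiplying $E_t$ is below $1/2$, and by (9) its sum over time is bounded. Thus
$$E_0/C\le E_k\le CE_0\qquad(k\le\min\{t+1,T\}).\tag{12}$$
Also $E_0\le C\delta^2$. From time $T$ on, the same argument applies to $s_t^2+g_t$, whose value at $T$ is at most $2E_T$.

In both cases $|s_{t+1}|+|\alpha_{t+1}|\le C\delta<c_0$. This closes the induction and proves (a). Claim (c) follows from (2) and (9), with $h_t=\eta_t^2\alpha_t^2/2$.

**Step 5: convergence.** Let $t_*=\infty$. By (9), $r_t\to0$ and $\bar w_t$ converges, so $w_t$ converges. The sequence $s_t$ eventually decreases, to a limit $s_\infty$.

If $s_\infty\ge0$, then (11) gives $\log(g_{t+1}/g_t)\ge-C(g_t+\rho^t)$ for large $t$. The right side is summable, which contradicts $g_t\to0$. So $s_\infty<0$, and $|\beta_{t+1}/\beta_t|\to1+s_\infty<1$. ∎

## Appendix B. Proof of Theorem 3.3

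**Normalization.** In Appendices B and C, we divide the standard inner products on the parameter space and on $\mathbb R^m$ by $m$. We set
$$F_i=\frac{f(x_i)-y_i}{\sqrt m}=\langle a,h^L_i\rangle-\frac{y_i}{\sqrt m},\qquad h_i^L=h^L(x_i).$$
GD, GF and sharpness for $\frac12|F|^2$ in this inner product coincide with those of the original loss.

In this appendix $\nu=m^{-1/3}$ and $A_\ell=W_\ell/\sqrt m$. Let $\Omega_R$ be the set of $\omega$ for which $|W_1|$, all $|b_\ell|$ and all $\|A_\ell\|_{\rm op}$ with $\ell\ge2$ are at most $R$. A symmetric matrix is *$\kappa$-good* if all its eigenvalues and all its entries are at least $\kappa$.

### B.1 Ill-conditioned features are very unlikely

**Lemma B.1.** For distinct $x_i$ and $0\ne\gamma\in\mathbb R^n$, the function $(v,b)\mapsto\sum_i\gamma_i\sigma(v^\top x_i+b)$ vanishes only on a null set. So does $z\mapsto\sum_i\gamma_i\sigma(z_i)$ on $\mathbb R^n$.

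*Proof.* The first function is analytic. If it vanished identically, multiplying by $e^{-b}$ and letting $b\to-\infty$ would give $\sum_i\gamma_ie^{v^\top x_i}\equiv0$, and so $\gamma=0$. For the second function, take the $x_i$ to be the standard basis. ∎

**Lemma B.2.** For all $R,\Gamma$ there is $\kappa>0$ such that, for large $m$ and standard Gaussian $\omega$,
$$\Pr(\omega\in\Omega_R,\ G\text{ is not }2\kappa\text{-good})\le Le^{-\Gamma m}.$$

*Proof.* Let $G^\ell$ be the feature Gram matrix of layer $\ell$. On $\Omega_R$, its norm is at most a constant $C_R$. Given the earlier layers, the preactivation vectors $z_j\in\mathbb R^n$ of the neurons in layer $\ell$ are i.i.d. Split these neurons into $k=\lfloor m/n\rfloor$ blocks of size $n$. By Lemma B.1, the sum of $\sigma(z_j)\sigma(z_j)^\top$ over a block is almost surely positive definite if $\ell=1$ or $G^{\ell-1}\succ0$. Its entries are positive.

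For $\ell\ge2$, suppose that $G^{\ell-1}$ is $\kappa_{\ell-1}$-good with norm at most $C_R$. Then $z_j\sim N(0,G^{\ell-1}+\mathbf 1\mathbf 1^\top)$ has density bounded by a constant times a fixed Gaussian density. For $\ell=1$ its law is fixed. So for every $\epsilon>0$ there is $\kappa'>0$, uniform over these conditionings, such that each block sum is $\kappa'$-good with probability at least $1-\epsilon$.

At least half of the blocks are then good, except with probability $2^k\epsilon^{k/2}$. This is at most $e^{-\Gamma m}$ for small $\epsilon$. If half are good, $G^\ell$ is $\kappa_\ell$-good with $\kappa_\ell=\kappa'/(4n)$. Induct on $\ell$. ∎

### B.2 Estimates for the vector field

**Lemma B.3.** Suppose that $\omega\in\Omega_R$, $|a|\le2\nu$ and $G$ is $\kappa$-good. For $m\ge m_0(R,\kappa)$, the matrix $K$ is $\kappa/2$-good, and
$$\frac{\lambda}{n(1+\sqrt\lambda)}-o(1)\le|p|\le C,\qquad|\mu|\le C_\kappa\nu,\qquad|\langle\omega,p_\omega\rangle|\le C,\qquad\operatorname{div}p\le Cm .$$
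Here $C$ depends on $R$ but **not** on $\kappa$. The constant $C_\kappa$ and the $o(1)$ term may depend on both.

*Proof.* Coordinatewise products in $\mathbb R^m$ satisfy $|vv'|\le\sqrt m\,|v||v'|$. Induction over the layers gives $|h^\ell|\le C$ and
$$\|D^kz^\ell\|+\|D^kh^\ell\|\le Cm^{(k-1)/2}\qquad(k=1,2,3).\tag{13}$$

*Size of $p$.* We have $\nabla_aF_i=h_i^L$ and $\nabla_\omega F_i=(Dh_i^L)^*a=O(\nu)$. So $K=G+K'$, where $K'\succeq0$ is quadratic in $a$ and
$$K'=O(\nu^2),\qquad\nabla_aK'=O(\nu),\qquad\nabla_\omega K'=O(\sqrt m\,\nu^2)=o(1).$$
By Perron–Frobenius and compactness, $G$ and $K$ have spectral gaps bounded below in terms of $R$ and $\kappa$. Put $\Lambda=\lambda_{\max}(G)$. Then $q=\frac12\nabla\Lambda+o(1)$, $q_a=O(\nu)$ and $Jq=O(\nu)$. Hence $|\mu|\le C_\kappa\nu$ and $p=\frac12\nabla\Lambda+o(1)$, so $|p|\le C$.

Let $\hat u\ge0$ be the top unit eigenvector of $G$, and put $H=\sum_i\hat u_ih_i^L$. The $b_L$-component of $\frac12\nabla\Lambda$ is $H\sum_i\hat u_i\sigma'(z_i^L)$, a sum of nonnegative vectors. Choose $i$ with $\hat u_i\ge n^{-1/2}$. By (6),
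$$\frac{\Lambda}{\sqrt n}\le\langle H,h_i^L\rangle\le\big\langle H\sigma'(z_i^L),\,1+h_i^L\big\rangle\le\sqrt n\,\big|\tfrac12\nabla\Lambda\big|\,(1+\sqrt\Lambda).$$
This gives the lower bound on $|p|$.

*The inner product with $\omega$.* The vector $p$ is the gradient of $\frac12u^\top Ku-\mu^\top F$ with $u$ and $\mu$ held fixed. Computing this function by backpropagation uses $A_\ell$ in $2n$ matrix–vector products. So the $A_\ell$-block of $p$ has rank at most $2n$, and its inner product with $A_\ell$ is at most $R\sqrt{2n}\,|p|$ in absolute value. The other blocks of $\omega$ have norm at most $R$.

*The divergence.* Fix an input and $\zeta\in\mathbb R^m$. Put $\zeta^L=\zeta$ and $\zeta^{\ell-1}=A_\ell^\top(\sigma'(z^\ell)\zeta^\ell)$, so that $|\zeta^\ell|\le C|\zeta|$ and $\|D_\omega\zeta^\ell\|\le C\sqrt m|\zeta|$. For a direction $v$ that changes $A_\ell$ by $V_\ell$,
$$D^2_\omega\langle\zeta,h^L\rangle[v,v]=\sum_\ell\big\langle\zeta^\ell\sigma''(z^\ell),(Dz^\ell[v])^2\big\rangle+2\sum_{\ell\ge2}\big\langle\sigma'(z^\ell)\zeta^\ell,V_\ell Dh^{\ell-1}[v]\big\rangle .$$
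Each term of the first sum is the operator $(Dz^\ell)^*\operatorname{diag}(\zeta^\ell\sigma''(z^\ell))Dz^\ell$. Each term of the second has norm $O(|\zeta|)$ and rank at most $2m$. It also has trace zero, since it pairs different layers. Consequently
$$\|\nabla^2_\omega\langle\zeta,h^L\rangle\|_{\rm HS}\le C\sqrt m|\zeta|,\qquad\Delta_\omega\langle\zeta,h^L\rangle=\sum_{\ell,j}\zeta_j^\ell\,\sigma''(z_j^\ell)\,\big(Dz^\ell(Dz^\ell)^*\big)_{jj}.$$
This Laplacian is $O(m|\zeta|)$. By (13), its $\omega$-gradient is $O(m^{3/2}|\zeta|)$. Also $\|Dh^L\|_{\rm HS}^2\le Cm$.

Let $F_u=u^\top F$ with $u$ fixed. It is affine in $a$. Bochner's identity and the bounds above give
$$\tfrac12\Delta|\nabla F_u|^2=\|\nabla^2F_u\|_{\rm HS}^2+\langle\nabla F_u,\nabla\Delta F_u\rangle\le Cm+Cm^{3/2}\nu^2\le Cm .$$
By second-order eigenvalue perturbation, $\operatorname{div}q=\frac12\Delta\lambda$ differs from this by at most $C_\kappa\|DK\|^2\le C_\kappa$.

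It remains to bound $\operatorname{div}(J^*\mu)=\sum_i(\mu_i\Delta F_i+D\mu_i[\nabla F_i])$. The first term is at most $C_\kappa m\nu^2$ in absolute value. By (13), $\|D^2F\|\le C\sqrt m\,\nu$ and $\|D^3F\|\le Cm\nu$, so $\|D\mu\|\le C_\kappa m\nu$. Both terms are $o(m)$. ∎

### B.3 Change of measure

We choose the constants in the order $R_0,\lambda_0,\tau_*,R,\Gamma,\kappa$, and then let $m\to\infty$.

For suitable $R_0,\lambda_0$ and any sufficiently small fixed $\kappa$, the following holds at $\vartheta_0$ with probability $1-o(1)$: $\omega\in\Omega_{R_0}$, $G$ is $2\kappa$-good, $\lambda\le\lambda_0$ and $|a|\le\frac32\nu$. The last bound holds because the minimum-norm interpolating head has norm $O(m^{-1/2})=o(\nu)$. We restrict to this event.

Run $\dot\vartheta=-p(\vartheta)$ from $\vartheta_0$ until time $\tau_*$. Stop earlier if $|a|$ reaches $2\nu$ or if $G$ reaches the boundary of the $\kappa$-good matrices. Since $\int|p|^2\le\lambda_0/2$, the path stays in $\Omega_R$ with $R=R_0+\sqrt{\lambda_0\tau_*}$.

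Lemma B.3 gives $\dot\lambda\le-c\lambda^2+o(1)$, where $c$ depends only on $n$ and $\lambda_0$. We can therefore choose $\tau_*$, independently of $R$ and $\kappa$, so that an unstopped path has $\lambda(\vartheta(\tau_*))<1/\eta$.

The head never causes a stop. Indeed, $J(a,0)=y/\sqrt m$ on $\{F=0\}$, so
$$\frac{d}{d\tau}|a|^2=-2u^\top K'u+\frac{2\mu^\top y}{\sqrt m}\le\frac{C_\kappa\nu}{\sqrt m}=o(\nu^2).$$

To control $G$, consider the manifold $\{F=0,\ G\succ0\}$. Let $\mathrm{vol}$ be its surface measure divided by $\sqrt{\det K}$. By the coarea formula, this is the fiber measure of Lebesgue measure along $F$. The flow preserves every level set of $F$, so its Jacobian with respect to $\mathrm{vol}$ is $\exp(-\int\operatorname{div}p)\ge e^{-C\tau_*m}$.

Projecting an isotropic Gaussian onto an affine subspace gives the same law as conditioning on that subspace. So the law $\pi$ of $\vartheta_0$ has density, with respect to $\mathrm{vol}$, proportional to
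$$\frac{\exp\big(-\frac m2(|\omega|^2+|a|^2/\nu^2)\big)}{\varphi_\omega(y)},$$
where $\varphi_\omega$ is the density of $N(0,\nu^2G)$. Along an unstopped path, the logarithm of the numerator changes by at most $Cm$, by Lemma B.3 and $|a|\le2\nu$. Meanwhile $|\log\varphi_\omega(y)|\le C_\kappa\nu^{-2}=o(m)$.

Hence, for every measurable set $\mathcal B$ and every $\tau\le\tau_*$,
$$\Pr(\text{unstopped at }\tau,\ \vartheta(\tau)\in\mathcal B)\le e^{\Gamma_0m}\pi(\mathcal B),\tag{14}$$
with $\Gamma_0$ independent of $\kappa$.

Take $\kappa$ from Lemma B.2 with $\Gamma=\Gamma_0+1$, and let $\mathcal B$ be the event in that lemma. Under $\pi$, the weights $\omega$ are standard Gaussian, so the right side of (14) is at most $Le^{-m}$. The matrix $G$ moves at bounded speed. A path stopped because of $G$ must therefore first spend time at least $c\kappa$ in $\mathcal B$. Integrating (14) over $\tau$ bounds the probability of such a stop by $C\kappa^{-1}e^{-m}$.

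An unstopped path is a sharpness arc, since $K$ is $\kappa/2$-good and $p\neq0$ along it. This proves item 1.

For item 2, training the head with step size $\eta'$ converges linearly to $\vartheta_0$, and multiplies the residual by $I-\eta'G$ at each step. In the stated range, the top eigenvector $\hat u$ is the strictly slowest mode, and its initial coefficient is almost surely nonzero. So the direction of the residual approaches $\pm\hat u$. Both $\hat u$ and $u(\vartheta_0)$ can be taken to have positive entries, so the alignment condition of Theorem 3.2 holds for large $T$.

Finally, $|w_0-\vartheta_0|\le Ce^{-c\log^2T}$ and $\big|\log|r_0|\big|\le C\log^2T$. Also $\lambda(\vartheta_0)\to\bar\lambda>2/\eta$ in probability. Theorem 3.2 applies. ∎

## Appendix C. Proof of Theorem 3.4

A neuron is $\theta=(a,v)$ with $a\in\mathbb R$ and $v\in\mathbb R^{d+1}$. Put $\tilde x_i=(x_i,1)$, so that $\tilde x_i^\top\tilde x_k\ge0$. Define
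$$z_i=v^\top\tilde x_i,\qquad\psi_i=a\sigma(z_i),\qquad\Psi_{ik}=\nabla\psi_i\cdot\nabla\psi_k,\qquad Z(\theta)=\max\{1,|a|,z_1,\dots,z_n\}.$$
Then $K$ is the average of $\Psi$ over the neurons, and its entries are positive. The function $Z$ is convex and Lipschitz. The derivatives of $\psi_i$ of each fixed order are $O(Z)$.

For $u\ge0$, write $u^\top\Psi u=H^2+a^2S$, where $H=\sum_iu_i\sigma(z_i)$ and $S=|\nabla_vH|^2$. The component of $q$ at a neuron is
$$q_u(\theta)=\big(aS,\ H\nabla_vH+\tfrac12a^2\nabla_vS\big).$$
Both $H$ and $S$ are nondecreasing in each $z_i$. So the second component is a nonnegative combination of the $\tilde x_i$. It follows that moving along $-q_u$, by a flow or by a step of size at most $1/\sup S$, never increases $Z$.

### C.1 The mean-field flow

Let $X_0$ be a standard Gaussian neuron, and put $N=1+2|X_0|\ge Z(X_0)$. Consider
$$\dot X_\tau=-q_{\bar u(\tau)}(X_\tau),\qquad\bar K(\tau)=\mathbb E\,\Psi(X_\tau),$$
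where $\bar u(\tau)\ge0$ is the top unit eigenvector of $\bar K(\tau)$. Let $\bar\lambda(\tau)$ be its eigenvalue.

*Existence on any $[0,\tau_*]$.* For any continuous curve in $\{u\ge0,\ |u|\le1\}$, the neuron equation has speed $O(N^2)$ and hence a global solution. The resulting $\bar K$ is Lipschitz in $\tau$ with entries bounded below, uniformly in the curve. Sending the curve to the top eigenvector of $\bar K$ is therefore a continuous map with relatively compact range. Schauder's theorem gives a fixed point, which is Lipschitz.

*Nondegeneracy.* The time-$\tau$ flow map is a local diffeomorphism, so the support of $X_\tau$ has interior. By Lemma B.1, $\bar K(\tau)\succ0$.

*Tangency.* The law of $X_\tau$ is invariant under $a\mapsto-a$, and $\nabla\psi_i\cdot q_{\bar u}$ is odd in $a$. So its mean is zero.

*Decay.* By (6), the bias coordinate of $q_{\bar u}(X_\tau)$ is at least $H^2/(3N)$. Also $a^2S\le N|aS|$. Hence $\bar\lambda(\tau)\le4\,\mathbb E[N|q_{\bar u}|]$, and by Cauchy–Schwarz,
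$$\frac{d\bar\lambda}{d\tau}=-2\,\mathbb E|q_{\bar u}|^2\le-c\,\bar\lambda(\tau)^2 .$$
The constant does not depend on $\tau_*$. Fix $\tau_*$ so that $\bar\lambda(\tau_*-1)<1/\eta$.

### C.2 Regular points of the finite network

Let $X^j_\tau$ and $N_j$ be the copies of $X_\tau$ and $N$ started from the $j$-th initial neuron. Put $\mathbf X_\tau=(X_\tau^j)_j$. For large $m$, the following hold together with probability at least $1-\xi$.

- $\frac1m\sum_je^{cN_j^2}\le C$, by Markov's inequality. In particular $\max_jN_j\le C\sqrt{\log m}$.
- The averages of $\Psi_{ik}$, $\nabla\psi_l\cdot\nabla\Psi_{ik}$ and $\nabla\Psi_{ik}\cdot\nabla\Psi_{i'k'}$ over $\mathbf X_\tau$ are within $o(1)$ of their means, uniformly on $[0,\tau_*]$. This follows from the law of large numbers and equicontinuity.
- $c\le\sqrt m\,|u(w_0)^\top r_0|\le\sqrt m\,|r_0|\le C$. This holds because the initial outputs converge in law to a nondegenerate Gaussian, and $u(w_0)\to\bar u(0)$.

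Use the norms $\|v\|_k=|v|+\max_j|v_j|/N_j^k$, where $v_j$ is the block of neuron $j$. Call $w$ *close at time $\tau\le\tau_*$* if $Z(w_j)\le2N_j$ for every neuron $j$, and $D:=|w-\mathbf X_\tau|\le d_0$.

On the unit $\|\cdot\|_1$-ball around a close point, $Z\le4N_j$ at neuron $j$. The derivative bounds for $\psi_i$ and the moment bounds for $N_j$ then give condition 2 of Definition 3.5.

The averages listed above are Lipschitz in $|\cdot|$ on the convex set where $Z\le2N_j$ for all $j$. So at a close point, up to errors $O(D)+o(1)$,
$$K=\bar K(\tau),\qquad u=\bar u(\tau),\qquad\mu=0,\qquad|p|^2=\mathbb E|q_{\bar u}(X_\tau)|^2.\tag{15}$$
For small $d_0$, every close point is therefore $B$-regular, with $B$ independent of $m$. In particular, Lemma 3.7 applies to $w_0$, with $\delta$ replaced by a constant multiple.

### C.3 The GF solutions stay close

Let $\tau_t=\sum_{k<t}h_k$ and $D_t=|\bar w_t-\mathbf X_{\tau_t}|$. We show by induction that $\bar w_t$ is close at time $\tau_t$, with $D_t=o(1)$ uniformly in $t$ and $T$. This holds at $t=0$, since $\|\bar w_0-w_0\|_1=O(m^{-1/2})$.

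Assume it up to time $t$. By Lemma 3.7(a) and (15), $\bar\lambda(\tau_t)\ge2/\eta-o(1)$. Hence $\tau_t<\tau_*-1$ and $\tau_{t+1}\le\tau_*$. By Lemma 3.7(c), neuron $j$ of $\bar w_k$, $k\le t$, moves by
$$-h_kq_u+h_k\sum_i\mu_i\nabla\psi_i+\zeta_{k,j},\qquad\sum_k|\zeta_{k,j}|\le C\delta N_j^3=o(1).\tag{16}$$
The last estimate uses $T\ge\log^5m$.

On $\{Z\le2N_j\}$ we have
$$|q_u(\theta)-q_{u'}(\theta')|\le CN_j^2\big(|u-u'|+\min\{1,|\theta-\theta'|\}\big).$$
Split the neurons according to whether $N_j^2$ exceeds $C\log(1/D_k)$. The exponential moment bound and (15) show that the root mean square of the right side is $O(D_k\log(1/D_k))+o(1)$. The Euler error of the mean-field flow is $O(h_k^2)$ in $|\cdot|$. Therefore
$$D_{t+1}\le\epsilon_m+C\sum_{k\le t}h_kD_k\log(1/D_k),\qquad\epsilon_m\to0 .$$
Comparison with the equation $\dot D=CD\log(1/D)$ gives $D_{t+1}\le\epsilon_m^{\exp(-C\tau_*)}=o(1)$.

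In (16), the first term does not increase $Z$. The second multiplies it by at most $1+Ch_k|\mu|$, where $|\mu|=o(1)$. So neuron $j$ of $\bar w_{t+1}$ has $Z\le(1+o(1))N_j\le2N_j$. This closes the induction, and $t_*=\infty$.

Items 1–3 now follow from Lemma 3.7. For the sharpness at $w_t$, use $\nabla^2\mathcal L=J^*J+\sum_iF_i\nabla^2F_i$, together with $K(w_t)=K(\bar w_t)+O(\delta)$ and $\|\nabla^2F_i\|\le C\max_jN_j$.

### C.4 The loss oscillates

Let $T\le\sqrt m$, and use the notation of Appendix A.2. The original loss is comparable to $mg_t$. We have $\varepsilon_t\asymp1/T$, $g_0\asymp1/m$ and $s_0=O(m^{-1/2})$. So (12) gives $E_t\asymp(\log m)/T\asymp\delta^2$ for all $t\le T$.

Consider the middle third of a block of $C_1\delta T$ warm-up steps, where $C_1$ is large. There the relative error in (10) is $o(1)$. If $g_t<\varepsilon_t/2$ throughout, or $g_t>2\varepsilon_t$ throughout, then $s_t$ changes by at least $cC_1\delta$. This contradicts $|s_t|\le C\delta$.

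The ratio $g_t/\varepsilon_t$ changes by a factor $1+o(1)$ per step. So it lies in $[1/2,2]$ at some step. At that step the loss is $O(m/T)$. Moreover $s_t^2\ge E_t-C/T$, so $|s_t|\ge c_2\delta$ for a constant $c_2>0$.

From that step, move forward in time if $s_t>0$ and backward if $s_t<0$, until $|s|$ falls below $c_2\delta/2$. By (11), $g$ grows by a factor at least $1+c\delta$ per step along this stretch. Since $g\le C(\log m)/T$, the stretch ends within $O(\delta^{-1}\log\log m)=o(\delta T)$ steps, inside the block.

By (10), the sum of $g$ over the stretch is at least $c\delta$. By geometric growth, its largest term is at least $c\delta^2$. The loss at that step is at least $cm(\log m)/T$, which proves item 4. ∎
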